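\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\TT}{\mathbb T}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newtheorem{prob}{\bf Problem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{coro}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title[Adder Complexity of Causal Spline Interpolation]{Adder Complexity of Time-Invariant Filters for Causal Spline Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how accurate causal spline interpolation can be for a given number of additions per sample. We consider all linear, time-invariant and internally stable filter structures, with arbitrary gains, delays and feedback loops. For the cubic spline, the least $H^\infty$ error attainable with $k$ adders, followed by any stable minimum-phase filter that is not counted, is exactly $(2-\sqrt3)^{2^k}$, however long a reconstruction delay is allowed. Up to a pure delay, the only optimal filter is that of Nagahara and Yamamoto with delay $2^k$. When every adder is counted, this determines the least number of adders to within one. For every fixed odd degree $N\ge3$, error $\eps$ requires $\log_2\log(1/\eps)-O(1)$ adders and as many delay lines, under any fixed nonzero frequency weight, and this order is attained. We also construct a stable feedback structure in which two unstable zeros share their delay lines. For the quintic spline it meets the bound on delay lines up to an additive constant.
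\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Much of the appeal of spline interpolation lies in its low cost. The coefficients of a cubic spline are computed from its samples by one forward and one backward recursion, that is, by two additions per sample \cite{UAE}. The backward recursion starts from the end of the record, so a real-time system has to approximate it.

Causal approximations have been designed by constrained least squares \cite{UE} and by windowing \cite{VV}. Nagahara and Yamamoto \cite{NY} minimized the worst-case error. For the cubic spline and reconstruction delay $d$, they found the $H^\infty$ optimal filter in closed form, with error $(2-\sqrt3)^d$. This settles the trade-off between accuracy and delay, but not that between accuracy and computation. In direct form their filter takes $d$ additions per sample, which is of order $\log(1/\eps)$ for error $\eps$.

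Two ways of reducing such a cost are known. The first factors a truncated geometric series into two-tap sections with delays $1,2,4,\dots$. It appears in look-ahead pipelining \cite{PM}. It was applied to non-causal filters by Beylkin \cite{Bey} and by Beylkin, Lewis and Monz\'on \cite{BLM}, which are the works closest to ours; see also \cite{Vic}. It brings the cost down to order $\log\log(1/\eps)$. The second reverses blocks of data \cite{PC}, or periodically refreshes an unstable recursion \cite{WS}. It has bounded cost per sample, but the structure is time-varying.

We ask whether a stable time-invariant structure can do better than the cascade. Without feedback, a structure with $k$ adders or $k$ delay lines has at most $2^k$ nonzero taps, and this standard count gives logarithmic lower bounds (see \cite{BMOY} for a recent use of it). With feedback, a single adder already produces infinitely many taps. In fact, three adders realize every optimal filter of \cite{NY} if an unstable pole-zero cancellation is tolerated. A lower bound must therefore use internal stability quantitatively. We know of no earlier bound of this kind.

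We prove the following for linear, time-invariant, internally stable structures in exact arithmetic. The reconstruction delay is unrestricted.
\begin{enumerate}
\item For the cubic spline, the least error with $k$ adders and an uncounted minimum-phase filter is exactly $(2-\sqrt3)^{2^k}$ (Proposition \ref{prop:exact}). If all adders are counted, this error requires exactly $k+1$ of them, and the number required at intermediate accuracies is determined to within one (Corollary \ref{cor:cubic}).
\item For each odd degree $N\ge3$, error $\eps$ requires $\log_2\log(1/\eps)-O(1)$ adders and as many delay lines. This holds even if the error is measured only on a fixed frequency band (Proposition \ref{prop:general}).
\item For the quintic spline, $\log_2\log(1/\eps)+O(1)$ delay lines suffice (Proposition \ref{prop:upper}). This matches the lower bound, and is asymptotically half the number used by the cascade.
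\end{enumerate}
The exact result combines Foregger's bound for permanents \cite{For} with an extension of the inequalities in \cite{DS,AV} for the Mahler measure of sparse polynomials.

Section \ref{sec:problem} defines the structures and the problem. Section \ref{sec:design} gives the constructions, and Section \ref{sec:analysis} the lower bounds. An example follows in Section \ref{sec:example}, and Section \ref{sec:conclusion} lists what remains open.

\subsection*{Notation}
\begin{description}
\item[$\D$, $\TT$] the open unit disc and the unit circle. The circle carries normalized Lebesgue measure, with norms $\|\cdot\|_p$.
\item[$u$] the unit delay $z^{-1}$. A rational function of $u$ is a causal stable filter if it has no pole in $\overline\D$. It is a {\it unit} (stable and minimum phase) if it has no zero there either.
\item[${[f]_l}$] the coefficient of $u^l$ in the Fourier series of $f$ on $\TT$, $l\in\Z$. The {\it terms} of a polynomial are its nonzero monomials.
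\item[$M_\alpha(f)$] the geometric mean of $|f|$ seen from $\alpha\in\D$,
\[
M_\alpha(f):=\exp\int_\TT \log|f(u)|\,\frac{1-|\alpha|^2}{|u-\alpha|^2}\,\frac{|du|}{2\pi}.
\]
It is multiplicative, and monotone in $|f|$. It equals $|f(\alpha)|$ if $f$ is rational with no zero or pole in $\D$. In particular, $M_\alpha(u-\alpha)=M_\alpha(1-\bar\alpha u)=1-|\alpha|^2$.
\end{description}

\section{Spline interpolation by stable networks}
\label{sec:problem}
Let $\beta$ be the B-spline of odd degree $N=2m+1\ge3$ supported on $[0,N+1]$, and put $\phi(u):=\sum_{l=0}^{N-1}\beta(l+1)u^l$. The zeros of $\phi$ are $m$ distinct numbers $\alpha_1,\dots,\alpha_m\in(-1,0)$ and their reciprocals \cite{Sch}. (For even $N\ge2$ we would have $\phi(-1)=0$, and no stable filter could have error below $1$.) For the cubic spline,
\[
\phi(u)=\frac{1+4u+u^2}{6}=\frac{(u-\alpha)(1-\alpha u)}{-6\alpha},\qquad \alpha=-2+\sqrt3 .
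\]
As in \cite{NY}, the error of a causal stable filter $\psi$ with integer delay $d\ge0$ is
\[
J_d(\psi):=\|u^d-\phi\psi\|_\infty .
\]
It is the worst-case relative $\ell^2$ error in the delayed B-spline coefficients.

We realize $\psi$ by interconnecting two-input adders, constant gains and delay lines of any length. Branching is free. To count adders, we take their outputs as the unknowns. Thus a {\it $k$-adder network} with input $v_0$ and output $y$ is a system
\begin{equation}
\label{eq:adder}
v_i=\mu_iv_{p(i)}+\mu_i'v_{p'(i)}\quad(1\le i\le k),\qquad y=\mu_0v_o .
\end{equation}
Here the indices $p(i),p'(i),o\in\{0,\dots,k\}$ are arbitrary, and each $\mu_i,\mu_i'$ is a monomial $cu^l$ with real $c$ and $l\ge0$. Writing the $k$ equations as $v=A(u)v+b(u)v_0$, we put $\Delta:=\det(I-A(u))$.

To count delay lines, we take their inputs as the unknowns. An {\it $r$-line network} with input $x$ is a system
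\begin{equation}
\label{eq:line}
s=A\Lambda s+bx,\qquad y=c^\top\Lambda s+c_0x,\qquad
\Lambda=\operatorname{diag}(u^{l_1},\dots,u^{l_r}),
\end{equation}
where $l_i\ge1$ and $A,b,c,c_0$ are real and constant. Here $\Delta:=\det(I-A\Lambda)$.

A network of either kind is {\it stable} if its characteristic polynomial $\Delta$ has no zero in $\overline\D$. This is the usual internal stability, and series and parallel connections preserve it. A stable filter of degree at most $m$ has a stable direct form with at most $2m$ adders and $m$ delay lines.

\begin{prob}
Given $\eps>0$, find the least number $K(\eps)$ of adders, and the least number $R(\eps)$ of delay lines, in a stable network whose transfer function $\psi$ satisfies $J_d(\psi)\le\eps$ for some $d$.
\end{prob}

\section{Causal spline interpolation with few operations}
\label{sec:design}
\subsection{Standard cascade for the cubic spline}
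Define the polynomial $G_{\alpha,d}:=(u^d-\alpha^d)/(u-\alpha)$. The optimal cubic filter of \cite[Proposition 1]{NY} is
\begin{equation}
\label{eq:NY}
\psi_d^{\opt}=\frac{u^d-\alpha^d}{\phi}=\frac{-6\alpha}{1-\alpha u}\,G_{\alpha,d},
\qquad J_d(\psi_d^{\opt})=|\alpha|^d .
\end{equation}
The first expression describes a network with three adders, but its characteristic polynomial vanishes at $\alpha\in\D$. When $d=2^k$, the factorization used in \cite{Bey,BLM,PM,Vic} reads
\begin{equation}
\label{eq:cascade}
G_{\alpha,d}=\prod_{i=0}^{k-1}\bigl(u^{2^i}+\alpha^{2^i}\bigr).
\end{equation}
It gives a stable realization of (\ref{eq:NY}) with $k+1$ adders. For $k\ge1$ it needs only $k$ delay lines, since the section $(u+\alpha)/(1-\alpha u)$ needs one.

\subsection{Sharing delay lines by feedback}
Two zeros $\alpha$ and $\gamma$ lead to two cascades, and hence to $2k$ delay lines. We show that one set of lines can serve both.

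Let $d=2^k$, $k\ge1$, and let $\alpha,\gamma$ be real with $|\alpha|\ne|\gamma|$. Put $A_i:=u^{2^i}+\alpha^{2^i}$ and $B_i:=u^{2^i}+\gamma^{2^i}$. Consider the following ring of equations in the signals $s=(f,s_0,\dots,s_{k-1},g)^\top$:
\begin{equation}
\label{eq:ring}
\begin{aligned}
f-A_0s_0&=0,\\
B_is_i-A_{i+1}s_{i+1}&=0\qquad(0\le i\le k-2),\\
B_{k-1}s_{k-1}-g&=0,\\
(u-\gamma)g-(u-\alpha)f&=(\alpha^d-\gamma^d)x .
\end{aligned}
\end{equation}
Each signal occurs with only one positive delay. Hence the coefficient matrix is $C_0+C_1\Lambda$, with constant $C_0,C_1$ and $\Lambda=\operatorname{diag}(u,u,u^2,\dots,u^{2^{k-1}},u)$. The matrix is cyclic bidiagonal, so by (\ref{eq:cascade}) its determinant is
\[
(u-\gamma)\prod_iB_i-(u-\alpha)\prod_iA_i=\alpha^d-\gamma^d,
\]
a nonzero constant. Setting $u=0$ shows that $C_0$ is invertible. Multiplication by $C_0^{-1}$ brings (\ref{eq:ring}) into the form (\ref{eq:line}), with $\Delta\equiv1$. Substitution shows that the solution is
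\[
s_i=\prod_{l<i}B_l\prod_{l>i}A_l\;x,\qquad f=G_{\alpha,d}\,x,\qquad g=G_{\gamma,d}\,x .
\]
We have proved the following.

\begin{prop}
\label{prop:ring}
Let $d=2^k$, $k\ge1$, and let $\alpha,\gamma$ be real with $|\alpha|\neq|\gamma|$. Every real linear combination of $G_{\alpha,d}$ and $G_{\gamma,d}$ is realized by a stable network with $k+2$ delay lines.
\end{prop}

\subsection{Higher-order splines}
Write $\phi=q\phi_0$, where $q:=\prod_{i=1}^m(u-\alpha_i)$ and $\phi_0$ is a unit. As $\psi$ ranges over the stable filters, $E=u^d-\phi\psi$ ranges over the stable filters with $E(\alpha_i)=\alpha_i^d$ for all $i$. By Nevanlinna--Pick theory \cite{Wal}, the interpolant $E$ of least norm is unique, hence real, and is rational of degree at most $m-1$. Let
\[
E_0:=\sum_{i=1}^m\frac{\alpha_i^d\,q}{q'(\alpha_i)(u-\alpha_i)}
\]
be the Lagrange interpolant of the same data. The partial fraction expansion of $1/q$ shows that the optimal filter is
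\begin{equation}
\label{eq:higher}
\psi_d^{\opt}=\frac1{\phi_0}\left(\sum_{i=1}^m\frac{G_{\alpha_i,d}}{q'(\alpha_i)}+\frac{E_0-E}{q}\right).
\end{equation}
Its error is at most $\|E_0\|_\infty$. The filter $(E_0-E)/q$ is stable and of degree at most $m-1$, so it takes at most $2m$ adders and $m$ lines. The all-pole filter $1/\phi_0$ takes $m$ of each, and summing the branches takes $m$ adders. We realize the $G_{\alpha_i,d}$ either separately by (\ref{eq:cascade}), or in pairs by Proposition \ref{prop:ring}. This gives the next result.

\begin{prop}
\label{prop:upper}
Let $N=2m+1\ge3$ and $d=2^k$, $k\ge1$. The $H^\infty$ optimal filter with delay $d$ has a stable realization with at most $m(k+4)$ adders, and one with at most $\lceil m/2\rceil(k+2)+2m$ delay lines. Its error is at most $C_N\max_i|\alpha_i|^{d}$, where $C_N$ depends only on $N$.
\end{prop}

\begin{remark}
The ring (\ref{eq:ring}) saves delay lines, that is, separate buffers. It does not save adders, and we make no claim about its sensitivity to rounding.
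\end{remark}

\section{Performance analysis}
\label{sec:analysis}
We now bound the accuracy of an arbitrary stable network. Its numerator has few terms, so it misses some power of $u$ not far below $u^d$. Stability turns this gap into a lower bound on the error. Throughout this section,
\[
0<a:=|\alpha|<1,\qquad \rho:=\frac{1-a}{2}.
\]

\subsection{Transfer functions of networks}
We use the following theorem of Foregger \cite{For}. If an $n\times n$ fully indecomposable matrix has nonnegative integer entries with sum $\sigma$, then its permanent is at most $2^{\sigma-2n}+1$. Such a matrix is fully indecomposable exactly when its bipartite multigraph is connected and every edge lies in a perfect matching \cite[Section 4.1]{LP}. The cycle rank of this graph is $s=\sigma-2n+1$, so the graph has at most $2^{s-1}+1$ perfect matchings.

\begin{lem}
\label{lem:structure}
A nonzero transfer function of a stable $k$-adder or $k$-line network can be written as $P/\Delta$, where $P$ and $\Delta$ are polynomials with at most $2^k$ terms each and $\Delta$ is a unit. For a $k$-adder network we may also assume that
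\begin{equation}
\label{eq:factor}
P=\mu P_1\cdots P_h,
\end{equation}
where $\mu$ is a monomial, $h\ge0$, and $P_i$ has at most $2^{s_i-1}+1$ terms, for integers $s_i\ge1$ with $\sum_i s_i\le k$. If $h=k$, then $\Delta$ is a monomial times a product of some of the $P_i$.
\end{lem}
{\it Proof. }
For (\ref{eq:line}), take
\[
\Delta=\det(I-A\Lambda),\qquad
P=\det\begin{bmatrix}I-A\Lambda&-b\\ c^\top\Lambda&c_0\end{bmatrix}.
\]
Each diagonal entry of $\Lambda$ occurs in one column only. Both determinants are therefore affine in each of these $k$ monomials, and have at most $2^k$ terms.

For (\ref{eq:adder}), form a bipartite multigraph $\Gamma$ with row vertices $1,\dots,k$ and column vertices $0,\dots,k$. Join row $i$ to the columns $i,p(i),p'(i)$ by three edges labelled $1,-\mu_i,-\mu_i'$. A component not containing column $0$ is a decoupled subsystem whose signals vanish. Removing it preserves stability and the transfer function, and lowers $k$. So we may assume that $\Gamma$ is connected. Its cycle rank is then $3k-(2k+1)+1=k$.

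Consider the $k\times(k+1)$ coefficient matrix of the equations. Deleting column $0$ gives the determinant $\Delta$. By Cramer's rule, $P$ is $\pm\mu_0$ times the determinant obtained by deleting column $o$. Each determinant is a signed sum of monomials indexed by the perfect matchings of a subgraph of $\Gamma$. The symmetric difference of two such matchings lies in the binary cycle space of $\Gamma$, so there are at most $2^k$ of them.

In the subgraph for $P$, discard the edges that lie in no perfect matching. Up to sign, the determinant is the product of the determinants of the remaining components. A component with a vertex of degree one is a single edge, and contributes a monomial. Every other component has a cycle rank $s_i\ge1$, and by Foregger's theorem its determinant $P_i$ has at most $2^{s_i-1}+1$ terms. The components are disjoint subgraphs of $\Gamma$, so $\sum_i s_i\le k$.

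If $h=k$, these components are $k$ vertex-disjoint cycles. They span the cycle space, so $\Gamma$ has no other cycle. Decompose the subgraph for $\Delta$ in the same way. In a component that is not a single edge, every edge belongs to one perfect matching and is avoided by another, and hence lies on a cycle. Such a component must be one of the $k$ cycles, and its determinant is $\pm P_i$.
\hfill$\Box$

\subsection{Numerators with few terms}
For $\alpha=0$, the next inequality follows from the work of Akhtari and Vaaler \cite{AV}, who sharpened a result of Dobrowolski and Smyth \cite{DS}. We follow their induction, and use the classical argument of Laguerre and Bernstein to move the base point to $\alpha$.

\begin{lem}
\label{lem:mahler}
If a nonzero polynomial $P$ has at most $t$ terms, then $M_\alpha(P)\ge\rho^{t-1}\|P\|_\infty$.
\end{lem}
{\it Proof. }
We use induction on $t$. The claim is clear for a monomial. Otherwise, divide by a power of $u$ so that $P(0)\ne0$. Let $n=\deg P\ge1$, and define $\LL F:=F-uF'/n$.

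A polynomial $F$ of degree at most $n$ with no zero in $\D$ has the form $F(0)\prod_{l=1}^n(1-c_lu)$ with $|c_l|\le1$. Therefore
\[
\frac{\LL F}{F}=\frac1n\sum_{l=1}^n\frac1{1-c_lu}.
\]
In $\D$, the right side has positive real part and modulus at most $1/(1-|u|)$. Hence $\LL F$ has no zero in $\D$, and $|\LL F(\alpha)|\le|F(\alpha)|/(1-a)$.

Obtain $O$ from $P$ by replacing each factor $u-\zeta$ with $\zeta\in\D$ by $1-\bar\zeta u$. Then $O$ has no zero in $\D$, and $|P|\le|O|$ on $\overline\D$ with equality on $\TT$. For every complex $c$ with $|c|<1$, the polynomial $O-cP$ has no zero in $\D$, so neither has $\LL O-c\LL P$. It follows that $|\LL P|\le|\LL O|$ on $\overline\D$, and
\[
M_\alpha(\LL P)\le M_\alpha(\LL O)=|\LL O(\alpha)|\le\frac{|O(\alpha)|}{1-a}=\frac{M_\alpha(P)}{1-a}.
\]
Apply this also to $P^*(u)=u^n\overline{P(1/\bar u)}$. On $\TT$ we have $|P^*|=|P|$ and $|\LL P^*|=|uP'/n|$, so the same bound holds for $M_\alpha(uP'/n)$. Both $\LL P$ and $uP'/n$ have at most $t-1$ terms, and their sum is $P$. By induction,
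\[
\|P\|_\infty\le 2\rho^{-(t-2)}\frac{M_\alpha(P)}{1-a}=\rho^{-(t-1)}M_\alpha(P).
\]
\hfill$\Box$

\begin{lem}
\label{lem:gap}
Let $P$ be a polynomial with at most $T$ terms, let $U$ be a unit, and suppose that
\[
\eps:=\|u^d-(u-\alpha)PU\|_\infty<1 .
\]
Let $j$ be the least nonnegative integer with $[P]_{d-1-j}=0$, so that $j\le T$.
\begin{enumerate}
\item[(i)] If $j=T$, then $d\ge T$ and $\eps\ge a^T$. Equality holds only if $(u-\alpha)PU=u^{d-T}(u^T-\alpha^T)$.
\item[(ii)] In all cases, $\eps\ge(1-\eps)(1-a^2)\,a^jM_\alpha(P)/\|P\|_\infty$.
\item[(iii)] If all zeros of $P$ lie in $\D$, then $\eps\ge(1-\eps)\sqrt{1-a^2}\,a^j$.
\end{enumerate}
\end{lem}
{\it Proof. }
(i) The exponents of $P$ are exactly $d-T,\dots,d-1$. Hence $u^T-(u-\alpha)u^{T-d}PU$ is analytic on $\overline\D$. Its norm is $\eps$ and its value at $\alpha$ is $\alpha^T$. The claim follows from the maximum modulus principle.

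(ii) On $\TT$, the function $H:=u^{-d}(u-\alpha)PU$ takes values in the disc $|\zeta-1|\le\eps$. The map $\zeta\mapsto(1-\eps^2)/\zeta$ preserves this disc. Thus $(1-\eps^2)/H=1-e$ with $\|e\|_\infty\le\eps$. In terms of the unit $V:=(1-\eps^2)/U$, this reads
\begin{equation}
\label{eq:PV}
P(1-e)=\frac{u^dV}{u-\alpha}\quad\text{on }\TT .
\end{equation}
By Cauchy's formula,
\begin{equation}
\label{eq:coeff}
[P]_{d-1-i}-[Pe]_{d-1-i}=\alpha^iV(\alpha),\qquad i\ge0 .
\end{equation}
Taking $i=j$ gives
\begin{equation}
\label{eq:gap}
a^j|V(\alpha)|\le\eps\|P\|_2\le\eps\|P\|_\infty .
\end{equation}
Applying $M_\alpha$ to (\ref{eq:PV}) gives $|V(\alpha)|\ge(1-\eps)(1-a^2)M_\alpha(P)$, and (ii) follows.

(iii) The winding number of $H$ is zero, so $\deg P=d-1$. All coefficients of $P$ therefore occur in (\ref{eq:coeff}). Taking $\ell^2$ norms over $i\ge0$, we obtain
\[
\|P\|_2\le\frac{|V(\alpha)|}{\sqrt{1-a^2}}+\eps\|P\|_2 .
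\]
Together with (\ref{eq:gap}), this proves (iii).
\hfill$\Box$

\subsection{Optimal error for the cubic spline}
The following proposition is our main result. It covers the cubic spline, for which $a=2-\sqrt3<0.27$.

\begin{prop}
\label{prop:exact}
Let $\phi=(u-\alpha)\phi_0$, where $\phi_0$ is a unit, $\alpha$ is real, and $0<a\le3/10$. Let $\psi=\chi\eta$, where $\chi$ is any unit and $\eta$ is the transfer function of a stable $k$-adder network. Put $n=2^k$. Then for every integer $d\ge0$,
\[
J_d(\psi)\ge a^{n}.
\]
Equality holds if and only if $d\ge n$ and $\psi=u^{d-n}(u^n-\alpha^n)/\phi$, and in that case $\eta$ is a polynomial. The bound is attained with $d=n$, $\chi=1/\phi_0$ and the cascade (\ref{eq:cascade}).
\end{prop}
{\it Proof. }
The stated filter clearly has error $a^n$. Conversely, assume that $\eps:=J_d(\psi)\le a^n$. Write $\eta=P/\Delta$ as in Lemma \ref{lem:structure}. Then $\phi\psi=(u-\alpha)PU$, where $U=\phi_0\chi/\Delta$ is a unit. Since $\eps<1$, the polynomial $P$ has no zero on $\TT$.

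We first show that all $s_i$ in (\ref{eq:factor}) equal $1$. Suppose that $s_1\ge2$, and put
\[
t_i:=2^{s_i-1}+1\le2^{s_i},\qquad T:=\prod_it_i,\qquad D:=\sum_i(t_i-1).
\]
We claim that
\begin{equation}
\label{eq:budget}
D\ge2,\qquad T+D-1\le n .
\end{equation}
For the first factor alone, $D=2^{s_1-1}\ge2$ and $T+D-1=2^{s_1}$. Including another factor with $t_i=t$ changes $T+D-1$ into
\[
tT+D+t-2=t(T+D-1)-(t-1)(D-2)\le2^{s_i}(T+D-1).
\]
Since $\sum_is_i\le k$, this proves (\ref{eq:budget}).

The polynomial $P$ has at most $T$ terms, and $T<n$. By Lemma \ref{lem:gap}(i), we must have $j\le T-1$. Lemma \ref{lem:mahler}, applied to each $P_i$ separately, gives $M_\alpha(P)\ge\rho^D\|P\|_\infty$. Moreover $\rho/a\ge7/6$, and $\eps\le a^4<0.01$ because $k\ge2$. Lemma \ref{lem:gap}(ii) now yields
\[
\eps\ge(1-\eps)(1-a^2)\Bigl(\frac\rho a\Bigr)^Da^{T+D-1}
\ge0.99\cdot0.91\cdot\frac{49}{36}\,a^n>a^n,
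\]
which is a contradiction.

Hence every $P_i$ has at most two terms, and its nonzero zeros have a common modulus. Let $h'\le k$ be the number of those $P_i$ that have two terms and all zeros in $\D$. Every other $P_i$ is a power of $u$ times a unit. Moving these units into $U$, we obtain $\phi\psi=(u-\alpha)\widetilde P\widetilde U$. Here $\widetilde U$ is a unit, and $\widetilde P$ has all its zeros in $\D$ and at most $T:=2^{h'}\le n$ terms. Apply Lemma \ref{lem:gap} to $\widetilde P$. If $j\le T-1$, then part (iii) gives
\[
\eps\ge0.7\cdot0.95\,a^{T-1}>a^T\ge a^n,
\]
which is impossible. So $j=T$, and part (i) gives $a^n\ge\eps\ge a^T\ge a^n$. Therefore $\eps=a^n$, $T=n\le d$, and $\phi\psi=u^{d-n}(u^n-\alpha^n)$.

Finally, $h'=h=k$, so every $P_i$ vanishes somewhere in $\D$. By the last assertion of Lemma \ref{lem:structure}, the unit $\Delta$ is constant. Thus $\eta$ is a polynomial.
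\hfill$\Box$

\medskip
We can now solve Problem 1 for the cubic spline to within one.

\begin{coro}
\label{cor:cubic}
Let $N=3$, $a=2-\sqrt3$, $0<\eps\le a^2$ and $\kappa:=\log_2(\log\eps/\log a)$. Then
\[
\lfloor\kappa\rfloor+1\le K(\eps)\le\lceil\kappa\rceil+1,\qquad
\lfloor\kappa\rfloor\le R(\eps)\le\lceil\kappa\rceil .
\]
In particular, $K(a^{2^k})=k+1$ and $R(a^{2^k})=k$ for all $k\ge1$.
\end{coro}
{\it Proof. }
The upper bounds come from (\ref{eq:cascade}). For the lower bound on $K$, apply Proposition \ref{prop:exact} with $\chi=1$. The extremal filter has a pole at $1/\alpha$, so it is not a polynomial, and equality is excluded. Hence a stable $k$-adder network has error greater than $a^{2^k}$, and $K(\eps)>\kappa$.

Next, suppose that a stable $r$-line network has error $\delta\le a^{2T}$, where $T=2^r$. Its numerator has at most $T$ terms, and Lemma \ref{lem:gap}(i) forces $j\le T-1$. Since $\rho>a$, Lemmas \ref{lem:mahler} and \ref{lem:gap}(ii) give
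\[
\delta\ge(1-a^2)^2(a\rho)^{T-1}\ge0.8\,a^{2T-2}>a^{2T}.
\]
This contradiction shows that $R(\eps)+1>\kappa$.
\hfill$\Box$

\begin{remark}
Proposition \ref{prop:exact} fails when $a$ is close to $1$, because feedback then helps. Take $\phi=u-\alpha$ with $\alpha=1-1/d$, and
\[
\psi=\sum_{l=0}^{d-1}\frac{l+1}{d}\,u^l=\frac1{1-u}\left(\frac{1-u^d}{d(1-u)}-u^d\right).
\]
Then $u^d-\phi\psi=d^{-2}\sum_{l=0}^{d-1}(d-1-l)u^l$, so $J_d(\psi)<1/2$. The second expression for $\psi$ is a network with four adders and $\Delta=(1-u)^2$. Replacing $u$ by $\tau u$ in this network, with $\tau<1$ close to $1$, makes it stable and keeps the error below $1/2$. However, $a^{16}\to1$ as $d\to\infty$.
\end{remark}

\subsection{Arbitrary degree and frequency weight}
The design in \cite{NY} also allows a weight that expresses prior knowledge of the input spectrum. We show that no fixed weight changes the order of the cost. We use the Tur\'an--Nazarov inequality \cite{Naz}. It states that there is an absolute constant $C_*\ge1$ such that
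\[
\|F\|_\infty\le(C_*/|S|)^{t-1}\sup_S|F|
\]
for every polynomial $F$ with at most $t$ terms and every $S\subset\TT$ of measure $|S|>0$.

\begin{prop}
\label{prop:general}
Let $\phi$ be a nonzero polynomial with a zero $\alpha\in\D\setminus\{0\}$, and let $S\subset\TT$ have positive measure. There is a constant $C>0$, depending only on $\phi$ and $|S|$, such that the transfer function $\psi$ of every stable $k$-adder or $k$-line network satisfies
\[
\sup_S|u^d-\phi\psi|\ge\exp(-C\,2^k)\qquad\text{for all integers }d\ge0 .
\]
\end{prop}
{\it Proof. }
Denote the left side by $\eps$. We may assume that $\psi\ne0$. Write $\psi=P/\Delta$ as in Lemma \ref{lem:structure}, and put
\[
Q:=\frac{\phi P}{u-\alpha},\qquad F:=u^d\Delta-(u-\alpha)Q,\qquad T:=2^k\deg\phi .
\]
The polynomials $Q$ and $\Delta$ have at most $T$ terms, so $F$ has at most $3T$. Since $|F|\le\eps\|\Delta\|_\infty$ on $S$, we have
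\[
\|F\|_\infty\le(C_*/|S|)^{3T}\eps\|\Delta\|_\infty .
\]
Choose $0\le j\le T$ with $[Q]_{d-1-j}=0$. In the following sum, the contribution of $(u-\alpha)Q$ telescopes:
\[
\sum_{i\ge0}\alpha^i[F]_{d-j+i}=\alpha^j\Delta(\alpha)-[Q]_{d-1-j}=\alpha^j\Delta(\alpha).
\]
Hence $a^T|\Delta(\alpha)|\le\|F\|_\infty/(1-a)$. By stability and Lemma \ref{lem:mahler},
\[
|\Delta(\alpha)|=M_\alpha(\Delta)\ge\rho^T\|\Delta\|_\infty .
\]
These estimates give $\eps\ge(1-a)\bigl(a\rho|S|^3/C_*^3\bigr)^T$, as required.
\hfill$\Box$

\begin{coro}
\label{cor:general}
Fix $N=2m+1\ge3$ and put $L:=\log_2\log(1/\eps)$. As $\eps\to0$,
\[
L-O(1)\le K(\eps)\le mL+O(1),\qquad
L-O(1)\le R(\eps)\le\lceil m/2\rceil L+O(1).
\]
In particular, $R(\eps)=L+O(1)$ for the quintic spline. The lower bounds remain valid if $J_d(\psi)$ is replaced by $\|(u^d-\phi\psi)w\|_p$, where $1\le p\le\infty$ and $w$ is a measurable weight that is nonzero on a set of positive measure. The constants depend only on $N$ and $w$.
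\end{coro}
{\it Proof. }
The upper bounds follow from Proposition \ref{prop:upper} with $k=L+O(1)$. For the lower bounds, choose $\delta>0$ so that $S_0:=\{|w|\ge\delta\}$ has positive measure. Suppose that the weighted error is at most $\eps$. By Markov's inequality, $|u^d-\phi\psi|\le2\eps/(\delta|S_0|)$ on a subset of $S_0$ of measure $|S_0|/2$. Apply Proposition \ref{prop:general} to this subset.
\hfill$\Box$

\section{Design Example}
\label{sec:example}
Table 1 compares cubic spline filters by their numbers of adders, all of which are counted. The first four rows are the filters examined in \cite{NY}, realized in direct form, with the errors reported there. The other rows are (\ref{eq:NY}) realized by (\ref{eq:cascade}).

\begin{table}[ht]
\begin{center}
{\bf Table 1}. Adders, delay and error for the cubic spline\\[2pt]
\begin{tabular}{|l|c|c|r|}\hline
Filter & Adders & $d$ & $J_d$ in dB\\\hline
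Kaiser window, 5 taps \cite{VV} & 4 & 3 & $-15.7$\\
Constrained least squares, 5 taps \cite{UE} & 4 & 3 & $-25.4$\\
$H^\infty$ design, 5 taps \cite{NY} & 4 & 3 & $-28.3$\\
$\psi_3^{\opt}$ \cite{NY} & 3 & 3 & $-34.3$\\\hline
$\psi_4^{\opt}$, cascade & 3 & 4 & $-45.8$\\
$\psi_8^{\opt}$, cascade & 4 & 8 & $-91.5$\\
$\psi_{16}^{\opt}$, cascade & 5 & 16 & $-183.0$\\\hline
\end{tabular}
\end{center}
\end{table}

For instance, the filter
\[
\psi_8^{\opt}=\frac{-6\alpha\,(u+\alpha)(u^2+\alpha^2)(u^4+\alpha^4)}{1-\alpha u}
\]
uses as many adders as the five-tap designs. It gains more than $63$ dB over them, in exchange for five more samples of delay. By Corollary \ref{cor:cubic}, no stable network reaches the error in any of the last three rows with fewer adders, whatever its delay. Proposition \ref{prop:exact} says more: three adders followed by a minimum-phase filter of any order cannot improve on $\psi_8^{\opt}$.

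For the quintic spline, $\alpha_1\approx-0.4306$ and $\alpha_2\approx-0.0431$. With $d=32$, the error of (\ref{eq:higher}) is at most $\|E_0\|_\infty<6\times10^{-12}$. The polynomials $G_{\alpha_1,32}$ and $G_{\alpha_2,32}$ take ten delay lines as separate cascades, and seven in the ring (\ref{eq:ring}). Each further doubling of $d$ adds two lines to the cascades and one to the ring.

\section{Conclusion}
\label{sec:conclusion}
Among linear, time-invariant, internally stable structures, causal spline interpolation of a fixed odd degree $N\ge3$ costs $\Theta(\log\log(1/\eps))$ additions per sample. For the cubic spline, the filter of Nagahara and Yamamoto with delay $2^k$, in cascade form, uses the fewest adders and the fewest delay lines possible at its accuracy. For the quintic spline, feedback halves the number of delay lines asymptotically, and the result is optimal up to an additive constant. Time invariance is essential to the lower bounds, as the methods of \cite{PC,WS} show.

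We have not closed the gap of one in Corollary \ref{cor:cubic} for non-integer $\kappa$. Nor have we determined the coefficient of $\log_2\log(1/\eps)$ for adders when $N\ge5$, or for delay lines when $N\ge7$.

\end{document}
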